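\documentclass[10pt, journal, twocolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Outlier Identification for Robust PCA: A Short, Approximation Free Proof of the ROMA Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The ROMA algorithm of Menon and Kalyani declares a data point an outlier when all its acute angles with the other points exceed an explicit threshold. Their main theorem says that, among $N$ points, all uniformly distributed outliers are identified with probability at least $1-\frac1N$. Their proof replaces the law of a random angle by a Gaussian approximation and does not bound the error. We give a short, self-contained proof which a) uses no approximation, b) evaluates no normalizing constant, c) holds in every dimension $n\ge3$, and d) gives the better probability $1-\frac1{2N}$ with the same threshold. Its only analytic inequality is $\tan u\ge u$.
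\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) fits a low dimensional subspace to data, and a few points far from that subspace can ruin the fit. In the outlier model for robust PCA \cite{xu,rahmani}, each of $N$ points in $\mathbb{R}^n$ is an inlier, which lies in the subspace, or an outlier, which should be discarded. Menon and Kalyani \cite{mk} proposed a rule for this task, Removal of Outliers using Minimum Angle (ROMA), whose threshold depends only on $N$ and $n$. Their main result \cite[Theorem 1]{mk} is that ROMA discards all unstructured outliers with probability at least $1-\frac1N$. This paper gives a simpler proof of that result.

\subsection{Related work}
The proof in \cite{mk}\footnote{Statement numbers and comments refer to the arXiv version of \cite{mk}.} starts from the density of the angle between two uniform points on a sphere, quoted from Cai, Fan and Jiang \cite{cfj}. It approximates this density by a Gaussian, folds the Gaussian to describe the acute angle, and applies two union bounds. The approximation is used as an equality at tail probabilities of order $N^{-3}$. It is supported by weak convergence as $n\to\infty$, which gives no bound for a given $n$ and $N$. The earlier paper \cite{mkfast} has a different threshold, and the later paper \cite{mgk} also models angles as Gaussian.

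Heckel and B\"olcskei \cite{hb} detect outliers by thresholding the largest inner product, and Zhang \cite{zhang} bounds the largest inner product of a uniform point with arbitrary unit vectors. These results concern other thresholds, but we keep their general plan of combining a spherical cap estimate with a union bound. The classical elementary cap estimate \cite[Chapter 2]{ms} bounds the density by a multiple of a Gaussian density and then estimates the multiple; see \cite{ajs} for refinements.

The cap inequality we need, Lemma \ref{ltail}, is not new as an inequality. Its non-strict form follows by applying the isoperimetric theorem of Bakry and Ledoux \cite{bl} to a hemisphere. We obtain it instead from the classical principle that a monotone likelihood ratio orders tail probabilities \cite[Theorem 1.C.1]{ss}. Wallace \cite{wallace} used related comparisons of densities to bound Student tails by normal tails. These references are given for credit, and our proofs invoke none of them.

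\subsection{Motivation and proposed approach}
The theorem does not need the angle to be close to a Gaussian. It needs only that the angle has the smaller tail, and the sign of one derivative settles this. Our contributions are:
\begin{itemize}
\item[i] A complete proof of \cite[Theorem 1]{mk} from that derivative and one union bound. It halves the failure bound and allows arbitrary inliers.
\item[ii] Short proofs, from the same lemma, of the bounds in the other two theorems of \cite{mk}.
\end{itemize}

\section{Problem setup and notations}
Let $n\ge3$ and $N\ge2$, which is the range in which the threshold of \cite{mk} is defined. After normalization, the data are points $\mathbf{x}_1,\dots,\mathbf{x}_N$ of the unit sphere $\mathbb{S}^{n-1}\subset\mathbb{R}^n$. The indices are split into a set $\mathcal{I}$ of $N_{\mathcal{I}}$ inliers and a set $\mathcal{O}$ of outliers. We write $Z$ for a standard normal variable and $F_{\mathcal{N}}$ for its cdf.

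\begin{definition}
The acute angle of a pair and the score of a point are
\begin{equation*}
\phi_{ij}=\cos^{-1}|\mathbf{x}_i^T\mathbf{x}_j|,\qquad q_i=\min_{j\ne i}\phi_{ij}.
\end{equation*}
\end{definition}

The model is Assumption 1 of \cite{mk}. We make explicit the independence of the samples, which is used there in the proof of Lemma 12.

\begin{Assumption}\label{amain}
Let $\mathcal{U}$ be a uniformly random $r$ dimensional subspace of $\mathbb{R}^n$. Given $\mathcal{U}$, the points are independent, each inlier is uniform on $\mathcal{U}\cap\mathbb{S}^{n-1}$, and each outlier is uniform on $\mathbb{S}^{n-1}$.
\end{Assumption}

\section{Algorithm and features}
ROMA \cite{mk} returns the outlier estimate $\hat{\mathcal{O}}=\{i: q_i>\zeta\}$ and its complement $\hat{\mathcal{I}}$, where
\begin{equation}\label{eth}
\begin{aligned}
\zeta&=\frac{\pi}{2}-\frac{C_N}{\sqrt{n-2}},\\
C_N&=F_{\mathcal{N}}^{-1}\Big(1-\frac{1}{2N^2(N-1)}\Big).
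\end{aligned}
\end{equation}
Neither $r$ nor the number of outliers enters the rule. By its definition, $C_N$ is positive and
\begin{equation}\label{ecn}
\mathbb{P}(|Z|\ge C_N)=\frac{1}{N^2(N-1)}.
\end{equation}

\section{Theoretical analysis of the algorithm}
We begin with a lemma about a single angle. This lemma and Section \ref{smain} form the whole proof of the main theorem. The later subsections give further consequences.

\begin{lemma}\label{ltail}
Let $n\ge3$, let $\mathbf{x}$ be uniform on $\mathbb{S}^{n-1}$, and let $\mathbf{y}$ be a unit vector independent of $\mathbf{x}$. Put $\phi=\cos^{-1}|\mathbf{x}^T\mathbf{y}|$. Then for every $c>0$,
\begin{equation*}
\mathbb{P}\Big(\phi\le\frac{\pi}{2}-\frac{c}{\sqrt{n-2}}\Big)<\mathbb{P}(|Z|\ge c).
\end{equation*}
\end{lemma}
\begin{proof}
Condition on $\mathbf{y}$. Then $\frac{\pi}{2}-\phi$ is the spherical distance from $\mathbf{x}$ to the equator $\mathbf{y}^{\perp}\cap\mathbb{S}^{n-1}$. The points at distance $u\in(0,\frac\pi2)$ from the equator form two $(n-2)$ dimensional spheres of radius $\cos u$. So $\frac{\pi}{2}-\phi$ has a density $f$ that is proportional to $\cos^{n-2}u$ on $[0,\frac\pi2)$ and zero on $[\frac\pi2,\infty)$.

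The density $g$ of $|Z|/\sqrt{n-2}$ is proportional to $e^{-(n-2)u^2/2}$ on $[0,\infty)$. For $0\le u<\frac\pi2$,
\begin{equation}\label{eratio}
\frac{d}{du}\log\frac{f(u)}{g(u)}=(n-2)(u-\tan u)\le0 .
\end{equation}
Hence $f/g$ is non-increasing on $[0,\infty)$.

With $t=c/\sqrt{n-2}$, the claim is that $\int_t^\infty f<\int_t^\infty g$. If $f(t)\le g(t)$, then $f\le g$ on $[t,\infty)$, strictly beyond $\frac\pi2$, and the claim follows. If $f(t)>g(t)$, then $f>g$ on $[0,t]$, and the claim follows because both densities integrate to one.
\end{proof}

\subsection{The guarantee for $\zeta$}\label{smain}
\begin{theorem}\label{tmain}
Under Assumption \ref{amain}, ROMA with the threshold (\ref{eth}) satisfies
\begin{equation*}
\mathbb{P}(\hat{\mathcal{O}}\supseteq\mathcal{O})\ \ge\ 1-\frac{1}{2N}\ >\ 1-\frac1N .
\end{equation*}
\end{theorem}
\begin{proof}
An outlier is missed only if $\phi_{ij}\le\zeta$ for some unordered pair $\{i,j\}$ that contains an outlier. That outlier is uniform and independent of the other point of the pair. By Lemma \ref{ltail} and (\ref{ecn}), each such event has probability less than $\frac{1}{N^2(N-1)}$. Therefore
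\begin{equation*}
\mathbb{P}(\hat{\mathcal{O}}\not\supseteq\mathcal{O})\le\binom{N}{2}\frac{1}{N^2(N-1)}=\frac{1}{2N}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The proof uses only that each outlier is uniform and independent of each other point, taken one at a time. The inliers may therefore be deterministic, noisy, dependent on one another, or spread over several subspaces.
\end{remark}

\subsection{A limit on exact recovery}\label{sexact}
Theorem 2 of \cite{mk} gives a lower bound on the probability that $\hat{\mathcal{I}}\ne\mathcal{I}$. Lemma \ref{ltail}, applied inside $\mathcal{U}$, yields a stronger one.

\begin{corollary}\label{cexact}
Under Assumption \ref{amain}, let $r\ge3$, $N_{\mathcal{I}}\ge2$ and $p=2F_{\mathcal{N}}\big(C_N\sqrt{\tfrac{r-2}{n-2}}\big)-1$. Then
\begin{equation*}
\mathbb{P}(\hat{\mathcal{I}}\ne\mathcal{I})>p^{N_{\mathcal{I}}-1}\ge(N_{\mathcal{I}}-2)p^2-(N_{\mathcal{I}}-3)p .
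\end{equation*}
\end{corollary}
\begin{proof}
See Appendix \ref{aexact}.
\end{proof}
The last expression is the bound in \cite{mk}.

\subsection{Structured outliers}
The second stage of the method in \cite{mk} uses the counts $na_i^{\zeta}=|\{j:\phi_{ij}>\zeta\}|$. The next statement gives the bound of \cite[Theorem 3]{mk}, again with the independence made explicit.

\begin{corollary}
Let the inliers be as in Assumption \ref{amain}. Let $\mathcal{S}\subseteq\mathcal{O}$ index $N_{\mathcal{O}}^s$ outliers that have any joint law and are independent of the inliers. With probability at least $1-\frac{N_{\mathcal{O}}^sN_{\mathcal{I}}}{N^2(N-1)}$, we have $na_i^{\zeta}\ge N_{\mathcal{O}}^s$ for all $i\in\mathcal{I}$ and $na_j^{\zeta}\ge N_{\mathcal{I}}$ for all $j\in\mathcal{S}$.
\end{corollary}
\begin{proof}
Both conclusions hold if $\phi_{ij}>\zeta$ for all $(i,j)\in\mathcal{I}\times\mathcal{S}$. The unconditional law of an inlier is rotation invariant, hence uniform on $\mathbb{S}^{n-1}$. Apply Lemma \ref{ltail} with $\mathbf{x}=\mathbf{x}_i$, $\mathbf{y}=\mathbf{x}_j$ and $c=C_N$, and sum (\ref{ecn}) over the $N_{\mathcal{O}}^sN_{\mathcal{I}}$ pairs.
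\end{proof}

\section{Comparison with other proofs}
In \cite{mk}, Theorem 1 rests on Lemmas 3, 11, 12 and 13, Remark 4 and Corollary 1. Lemma \ref{ltail} replaces this chain. It also shows that the equality asserted in \cite[Lemma 3]{mk} fails for every $c>0$, and that the error is always in the direction the theorem needs.

The simplest rigorous alternative we know adapts the classical cap estimate \cite[Chapter 2]{ms}, although we have not seen it written out for ROMA. Put $m=n-2$ and $I_m=\int_0^{\pi/2}\cos^m u\,du$. That argument starts from the same density $f$ and uses $\cos u\le e^{-u^2/2}$, which is (\ref{eratio}) integrated from $0$. It obtains
\begin{equation*}
f\le Kg,\qquad K=\frac{f(0)}{g(0)}=\frac{\sqrt{\pi/2}}{\sqrt{m}\,I_m}.
\end{equation*}
Here $K>1$, so a second estimate is needed. Integration by parts gives $I_m=\frac{m-1}{m}I_{m-2}$, whence $\sqrt{m}\,I_m\ge\sqrt{m-2}\,I_{m-2}$. Induction from $I_1=1$ and $I_2=\frac\pi4$ gives $K\le\sqrt{\pi/2}$. A union bound over unordered pairs then bounds the failure probability by $\frac{K}{2N}<\frac1N$.

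Our proof compares $f/g$ with its value at the threshold $t$ instead of its value at $0$. This removes the constant $K$, and with it the integral $I_m$, the recursion and the induction. The resulting bound is also smaller.

\section{Conclusion}
The Gaussian threshold of ROMA is valid in every dimension $n\ge3$ because the ratio of the true density to the Gaussian density is monotone. Together with a union bound over pairs, this proves the main theorem of \cite{mk} with failure probability at most $\frac1{2N}$.

\appendices
\section{Proof of the result in Section \ref{sexact}}\label{aexact}
\begin{proof}[\textbf{Proof of Corollary \ref{cexact}}]
Fix $i\in\mathcal{I}$, and let $E$ be the event that $\phi_{ij}>\zeta$ for every other inlier $j$. On $E$, either $q_i>\zeta$ and the inlier $i$ is discarded, or $\phi_{ik}\le\zeta$ for some outlier $k$, which is then kept. In both cases $\hat{\mathcal{I}}\ne\mathcal{I}$.

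Condition on $\mathcal{U}$ and $\mathbf{x}_i$, as is done for inner products with a common vector in \cite[Section II-B]{zhang}. The other $N_{\mathcal{I}}-1$ inliers are then independent and uniform on the unit sphere of $\mathcal{U}$. Apply Lemma \ref{ltail} in dimension $r$ with $c=C_N\sqrt{(r-2)/(n-2)}$, for which $\frac\pi2-\frac{c}{\sqrt{r-2}}=\zeta$. Each of these inliers has $\phi_{ij}>\zeta$ with probability greater than $\mathbb{P}(|Z|<c)=p$. Hence $\mathbb{P}(E)>p^{N_{\mathcal{I}}-1}$. Finally, Bernoulli's inequality gives
\begin{align*}
p^{N_{\mathcal{I}}-1}&\ge p\big(1-(N_{\mathcal{I}}-2)(1-p)\big)\\
&=(N_{\mathcal{I}}-2)p^2-(N_{\mathcal{I}}-3)p.\qedhere
\end{align*}
\end{proof}

\end{document}
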